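\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algorithm}{Algorithm}

\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\E}{\mathbb E}
\newcommand{\hE}{\widehat{\mathbb E}}
\newcommand{\pr}{\mathbb P}
\newcommand{\cD}{\mathcal D}
\newcommand{\cP}{\mathcal P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cG}{\mathcal G}
\newcommand{\ball}{\mathbb B}
\newcommand{\ba}{\bm a}
\newcommand{\bb}{\bm b}
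\newcommand{\bw}{\bm w}
\newcommand{\bth}{\bm\theta}
\newcommand{\bA}{\bm A}
\newcommand{\bB}{\bm B}
\DeclareMathOperator{\bad}{bad}

\title{Moment Estimation of Nonparametric Mixture Models\\ with Unknown Sparse Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study nonparametric mixtures of $r$ distributions on $\R^n$ in which each component has its own unknown dependency graph of degree at most $s$: within a component, every coordinate is independent of the collection of its non-neighbors. No two coordinates need be conditionally independent given the class. Put $q=n/s$. For fixed $d\ge3$ and generic component means, we prove that the off-diagonal moments of order at most $d$ determine the weights and means when $r\le c_d\,q^{d/2-1}$, whatever the dependence along the graphs. For $s\ge2$ and $r\ge C_d\,q^{\lceil d/2\rceil}\log(2q)$, even all $d$-dimensional marginals can fail to determine them. We then consider randomly perturbed means and subexponential tails, with polynomial bounds on $r$, the tail scale, the inverse weights and the inverse size of the perturbation. We give an algorithm that estimates the weights, the means and low-dimensional statistics of every component, in polynomial time when $s\le n^{1-\delta}$ for a fixed $\delta>0$. In this setting the sample complexity of inverse-polynomial accuracy is $n^{\Theta(\log n/\log(q/\log n))}$ for $2\le s\le cn/\log n$, and it is infinite for $s\ge Cn/\log n$.
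\end{abstract}

\section{Introduction}

A finite mixture describes a population made of hidden groups. If the groups do not follow a parametric family, some structural assumption must tell them apart. The usual one is that the coordinates are independent inside each group. Zhang and Kileel \cite{ZK} developed a method of moments for that model. They showed that off-diagonal moments of order at most $d$ identify on the order of $n^{\lfloor d/2\rfloor}$ components with generic means, and gave a locally convergent algorithm. They proposed sparsely dependent components as a direction for future work.

We treat that problem when the dependence is unknown and differs from group to group. A graph $G$ on $[n]$ is a \emph{dependency graph} of a random vector $X$ if each $X_i$ is independent of the vector $(X_l: l\ne i,\ \{i,l\}\notin G)$. This is the notion used in the Lov\'asz local lemma and in Stein's method \cite{CS}. A \emph{degree-$s$ mixture} is a distribution
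\begin{equation}\label{eq:model}
\cD=\sum\nolimits_{j=1}^r w_j\cD_j,\qquad\text{where $\cD_j$ has a dependency graph $G_j$ of maximum degree $\le s$.}
\end{equation}
Neither the graphs nor the form of the $\cD_j$ is known. Throughout, $1\le s<n$ and
\[
q=n/s .
\]

\subsection{Why This Model?}
Groups often differ in which features interact. Different diseases couple different symptoms, and different handwritten digits couple different pixels. Model \eqref{eq:model} includes mixtures of Gaussians with sparse covariance matrices of unknown supports. It also includes components that are products over unknown blocks of $s+1$ coordinates, and finite-range moving averages in an unknown ordering of the coordinates.

There are two difficulties. First, once $rs\ge n$, the union of the graphs can be complete. Then no entry of the moment tensors of order two or more need satisfy the equations for product components, so masking more entries does not help. Second, we allow the means to be much closer to each other than the noise level. The samples then cannot be clustered, and the terms that dependence adds to the moments can be far larger than the terms contributed by the means.

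\subsection{Existing Methods}
Nonparametric identifiability under conditional independence goes back to Hall and Zhou \cite{HZ}. Allman, Matias and Rhodes \cite{AMR} allow dependence inside blocks of coordinates, provided the blocks are common to all components. Alexandr, Kileel and Sturmfels \cite{AKS} studied the varieties behind the equations of \cite{ZK}. General results on secant varieties \cite{BC,MM} give identifiability when \emph{all} parameters are generic. They do not cover dependence chosen adversarially as a function of the means.

Several works relax independence. Anandkumar, Hsu, Huang and Kakade \cite{AHHK} learn mixtures of tree models when the union of the graphs has small separators. Gordon, Mazaheri, Rabani and Schulman \cite{GMRS,MGRS} treat Bayesian networks on one sparse graph shared by all classes. These methods look for variables that are conditionally independent in every component at once. Kanamori, Hirose and Yamamoto \cite{KHY} replace full independence by independence of some coordinate pairs, under a condition that excludes cancellations between components.

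Among global algorithms, Bhaskara, Charikar, Moitra and Vijayaraghavan \cite{BCMV} learn polynomially many randomly perturbed components in multi-view models and axis-aligned Gaussian mixtures. Results for general Gaussians \cite{GHK,BHKX} use the Gaussian form and require random or perturbed covariances. Sum-of-squares clustering \cite{HL,KSS} tolerates dependence, but needs means separated by more than the noise level. We know of no earlier identifiability or learning theorem for \eqref{eq:model} with overlapping components when the union of the graphs is complete.

\subsection{Our Contributions}
We show that $q$ acts as the effective dimension of \eqref{eq:model}.

\emph{Identifiability.} For fixed $d\ge3$ and generic means, moments of order at most $d$ identify $c_dq^{d/2-1}$ components (Theorem~\ref{thm:id}). Only the true means are generic. The true dependence and the entire competing mixture are arbitrary. For $s\ge2$ and about $q^{\lceil d/2\rceil}\log q$ components, identifiability can fail for every choice of means (Theorem~\ref{thm:lower}). For $s\ge2$ and $r$ polynomial in $q$, this determines the required moment order as $2\log r/\log q$, up to an additive constant of at most $3$.

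\emph{Estimation.} For randomly perturbed means and polynomially bounded parameters (Assumption~\ref{ass}), we give an algorithm that needs no initialization and no knowledge of $r$ or of the graphs. It runs in polynomial time for $s\le n^{1-\delta}$, and its error decreases as the inverse square root of the sample size (Theorem~\ref{thm:alg}). It also estimates the general means of \cite{ZK}, now for functions of up to $\sqrt q$ coordinates jointly (Theorem~\ref{thm:gm}).

\emph{Optimality.} In the same setting with $s\ge2$, the exponent of our sample bound is optimal up to a constant factor (Corollary~\ref{cor:opt}). Polynomially many samples suffice exactly when $s\le n^{1-\Omega(1)}$, and estimation becomes impossible at $s\asymp n/\log n$.

Several ingredients have earlier sources. Off-diagonal moments and the two-step plan, means first and general means second, come from \cite{ZK}. Simplifying a polynomial by a random restriction is a standard device in circuit complexity. Lemma~\ref{lem:petridis} is Petridis's form of Pl\"unnecke's inequality \cite{P}, whose linear version was studied by Lecouvey \cite{L}. Our test in Section~\ref{sec:test} is a feasibility version of the eigenvector equation in simultaneous diagonalization \cite{LRA}.

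\subsection{Notation}
The mean of $\cD_j$ is $\ba_j$, and $\bA=(a_{ij})=(\ba_1|\cdots|\ba_r)\in\R^{n\times r}$. Expectations under $\cD$ and $\cD_j$ are $\E$ and $\E_j$, and $\hE$ is the average over $p$ independent samples. For $T\subseteq[n]$ put $x^T=\prod_{i\in T}x_i$ and $\partial^T=\prod_{i\in T}\partial/\partial x_i$. The multilinear polynomials of degree at most $k$ in $(x_i)_{i\in I}$ form the space $\cP_k(I)$, and $\cP_k=\cP_k([n])$. The sum of the absolute values of the coefficients of $f$ is $\|f\|_1$. We write $\binom m{\le k}=\sum_{l\le k}\binom ml$. Logarithms are natural.

For a graph $G$, the set $\Gamma_G(S)$ consists of $S$ and its neighbors. The set $\bad_G(I)$ consists of the vertices of $I$ that have a neighbor in $I$. A property holds for \emph{Zariski-generic} $\bA$ if it holds outside the zero set of a nonzero polynomial.

\section{Method of Moments and Identifiability}

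\subsection{Setup}
The off-diagonal moments of order at most $d$ are the numbers $\E[X^T]$ with $|T|\le d$. We assume that the expectations in each statement exist under every component. For product components one has $\E[X^T]=\sum_jw_j\ba_j^T$, which is the incomplete tensor decomposition solved in \cite{ZK}. We first derive its replacement.

\subsection{Systems of Equations}

\begin{definition}\label{def:obey}
Let $\ba\in\R^n$, let $G$ be a graph on $[n]$ of maximum degree at most $s$, and let $D\subseteq[n]$. A linear functional $\Lambda$ on $\cP_k$ \emph{obeys} $(\ba,G,D)$ if
\begin{equation}\label{eq:rule}
\Lambda(x^T)=a_i\,\Lambda(x^{T\setminus i})\qquad\text{whenever $i\in T\setminus D$ has no neighbor in $T$.}
\end{equation}
For $I\subseteq[n]$ put $C=\bad_G(I)\cup(D\cap I)$. The \emph{corners} of $(\ba,G,D)$ on $I$ are the $2^{|C|}$ points of $\R^I$ that agree with $\ba$ on $I\setminus C$ and have entries in $\{0,1\}$ on $C$.
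\end{definition}

\begin{example}\label{ex:obey}
The expectation $\E_j$ obeys $(\ba_j,G_j,\emptyset)$. If $g$ depends only on the coordinates in $S$, then $f\mapsto\E_j[g\cdot f|_{x_S=0}]$ obeys $(\ba_j,G_j,\Gamma_{G_j}(S))$. A functional that obeys $(\bb,G,D)$ also obeys $(\ba,G,D\cup\{i:a_i\ne b_i\})$.
\end{example}

\begin{proposition}\label{prop:split}
If $\Lambda$ obeys $(\ba,G,D)$, then on $\cP_k(I)$ it is a linear combination of evaluations at the corners on $I$.
\end{proposition}

\begin{proof}
By \eqref{eq:rule}, $\Lambda(x^T)=\ba^{T\setminus C}\Lambda(x^{T\cap C})$ for $T\subseteq I$. The matrix $(\bm z^{S})$, indexed by $\bm z\in\{0,1\}^C$ and $S\subseteq C$, is unitriangular. So there are $c_{\bm z}$ with $\sum_{\bm z}c_{\bm z}\bm z^S=\Lambda(x^S)$ for all $S\subseteq C$ with $|S|\le k$. These are the required coefficients.
\end{proof}

Once the graph is fixed, the dependence affects only the coefficients and not the positions of the corners. On a random set of about $\sqrt q$ coordinates there are few corners.

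\begin{lemma}\label{lem:random}
Let $I$ be a uniformly random subset of $[n]$ of size $m\le\min(q,n/2)$.
\begin{enumerate}
\item[(a)] For $u\ge2$ we have $\pr(|\bad_G(I)|=u)\le(6m/\sqrt{uq})^u$.
\item[(b)] If $m\le\eta\sqrt q$ with $\eta\le1/48$, then $\E\big[4^{|\bad_G(I)|}\mathbf 1_{\bad_G(I)\ne\emptyset}\big]\le2(24\eta)^2$, and the expected number of corners of $(\ba,G,D)$ on $I$ is at most $2\exp(2m|D|/n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Draw $I$ as a sequence without replacement, and fix $u$ of its positions. A graph on $u$ vertices with no isolated vertex has a dominating set of size $c\le u/2$: take the smaller color class in each tree of a spanning forest. There are at most $2^u$ choices for the positions of this set. Reveal them first. Each of the other $u-c$ vertices is adjacent to one of them with conditional probability at most $cs/(n-m)\le u/q\le1$. So the probability in (a) is at most $\binom mu2^u(u/q)^{u/2}\le(2em/\sqrt{uq})^u$.

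The set $\bad_G(I)$ never has size one, so summing over $u\ge2$ gives the first claim in (b). Also $\E\,4^{|D\cap I|}=\E\sum_{S\subseteq D\cap I}3^{|S|}\le(1+3|D|/n)^m$. The second claim follows by the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Identifiability}

\begin{theorem}\label{thm:id}
For each $d\ge3$ there is $c_d>0$ with the following property. Let $r\le c_d\,q^{d/2-1}$ and let $\bA\in\R^{n\times r}$ be Zariski-generic. Let $\cD$ be any degree-$s$ mixture with means $\bA$ and positive weights. Then every degree-$s$ mixture with at most $r$ components and the same off-diagonal moments of order at most $d$ has the same weights and means as $\cD$, up to relabeling.
\end{theorem}

The exceptional set of means depends only on $n,r,s,d$. The two mixtures may have different graphs.

After restriction to $m\asymp\sqrt q$ coordinates, a matrix flattening of the moments has rank $O(m^{d/2})$. It therefore cannot certify more than about $q^{d/4}$ components. To reach the exponent $d/2-1$ we use the following lemma instead. For subspaces $V,H$ of an algebra, $VH$ denotes the span of all products.

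\begin{lemma}[after \cite{P,L}]\label{lem:petridis}
Let $V$ and $H\ne0$ be subspaces of a finite-dimensional commutative algebra with identity. If $\dim VH\le\mu\dim H$, then there is a nonzero subspace $Y\subseteq H$ with $\dim V^lY\le\mu^l\dim Y$ for all $l\ge1$.
\end{lemma}

Full proofs are in Appendix~\ref{app:id}. We outline the main one here.

\begin{proof}[Proof sketch (Theorem~\ref{thm:id})]
Suppose that $u\ge1$ true means have no competing mean nearby in Hamming distance. On a random set of coordinates, the moment equations relate about $u$ generic points $\cA$ to about $u$ arbitrary points $\cB$. Let $H$ consist of functions on these points given by polynomials of degree $d-2$ in one block of coordinates. Let $V$ be the affine functions of a second block. Each function in $VH$ that vanishes on $\cB$ imposes a linear equation on every row of $\bA$ in a third, larger block. These rows are generic, and $\cB$ has too few parameters on the first two blocks to account for many such equations. Hence $\dim VH$ is only slightly larger than $u$. By Lemma~\ref{lem:petridis}, a subspace $Y$ also grows slowly under $V^{d-1}$. But $V^{d-1}$ contains a function that separates $\cA$ from $\cB$, and so doubles the dimension of $Y$. Thus $u=0$. A linear argument then makes the matching exact.
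\end{proof}

Once the weights and means are known, other statistics of the components are determined too.

\begin{theorem}\label{thm:gmid}
For each $k\ge1$ there is $c'_k>0$ with the following property. Let $r\le c'_k\,q^{k/2}$, and let $\cD$ be a degree-$s$ mixture with Zariski-generic means and positive weights. Let $g$ depend only on a set $S$ of at most $\sqrt q$ coordinates. Then $\E_1g,\dots,\E_rg$ are determined by $(\bw,\bA)$ and the numbers $\E[g(X)X^T]$ with $T\cap S=\emptyset$ and $|T|\le k$. The graphs need not be known.
\end{theorem}

The next result shows that the exponent in Theorem~\ref{thm:id} is nearly the best possible.

\begin{theorem}\label{thm:lower}
Let $s\ge2$ and $1\le d\le n$, and put $Q=\lceil n/\lfloor(s+1)/3\rfloor\rceil$, so that $q\le Q\le5q$. Suppose that $d=1$ or
\begin{equation}\label{eq:many}
r\ \ge\ \min\Big\{d\,Q^{\lceil d/2\rceil}\log Q,\ \binom Q{\le d}\Big\}.
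\end{equation}
Then there are graphs $G_1,\dots,G_r$ of degree at most $s$ with the following property. For all positive weights $\bw$ and all $\bA$ with $\max|a_{ij}|\le\sigma\le\sqrt{\min_jw_j}/(8n)$, some mixture on $\{-1,1\}^n$ has these graphs, weights and means, and satisfies
\[
\E[X^T]=0\quad(2\le|T|\le d),\qquad\qquad\sum\nolimits_{|T|>d}|\E[X^T]|\le2(2n\sigma)^{d+1}.
\]
\end{theorem}

On $\{-1,1\}^n$, the off-diagonal moments of order at most $d$ determine the $d$-dimensional marginals. Rescaling the data removes the bound on $\bA$. So under \eqref{eq:many}, \emph{any} two matrices with $\bA\bw=\bB\bw$ are the means of two degree-$s$ mixtures with the same graphs and the same $d$-dimensional marginals. If $r\ge2^{5q}$, we may take $d=n$, and the two mixtures are equal.

\begin{remark}
Let $s\ge2$ and $r=\lfloor q^\alpha\rfloor$, with $\alpha>0$ fixed and $q$ large. Let $d^*$ be the least order at which the conclusion of Theorem~\ref{thm:id} holds for generic means. The two theorems give $2\alpha-1\le d^*\le2\alpha+3$.
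\end{remark}

\begin{remark}\label{rem:strong}
A stronger notion of dependency graph requires any two disjoint sets of coordinates with no edge between them to be independent. Our positive results apply to it as a special case. Theorem~\ref{thm:lower} holds for it when $r\ge\binom Q{\le d}$, as its proof shows, and hence so does Corollary~\ref{cor:opt}. The construction with exponent $\lceil d/2\rceil$ uses the weaker notion.
\end{remark}

\section{The Algorithm for Means and Weights}

We now turn to finite samples. Genericity is replaced by the following quantitative condition.

\begin{assumption}\label{ass}
The mixture has degree $s$, and a number $N\ge n$ is known such that:
\begin{enumerate}
\item[(i)] the entries of $\bA$ are independent random variables in $[-N,N]$ with densities at most $N$;
\item[(ii)] $w_j\ge1/N$ and $\E_j|X_i|^l\le(Nl)^l$ for all $i,j$ and all integers $l\ge1$.
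\end{enumerate}
The weights, graphs and component distributions may be chosen after $\bA$ has been drawn.
\end{assumption}

For example, $\bA$ may be any matrix with entries in $[-N/2,N/2]$, perturbed by independent uniform noise of width $1/N$. Condition (ii) implies $r\le N$.

\subsection{Overview}
Assume $q\ge C_0\log N$ for a large absolute constant $C_0$, and set
\begin{equation}\label{eq:par}
\rho=\frac q{\log N},\qquad\tau=\frac{\log N}{\log\rho},\qquad t=\lceil80\tau\rceil,\qquad m=\lceil t\rho^{1/4}\rceil,\qquad k=35t.
\end{equation}
We choose three disjoint sets $L,R,P\subseteq[n]$ of size $m$ uniformly at random. Put $I=L\cup R\cup P$ and $\bad_j=\bad_{G_j}(I)$. With high probability every $\bad_j$ has at most $t$ elements. We never locate these sets. We treat them as errors in a codeword, and use polynomials whose values do not change when a few coordinates are corrupted.

Let $\Omega=N^{C_1\tau}$ and $\Xi=N^{C_2\tau}$, where $C_1$ and then $C_2$ are large absolute constants. For a target accuracy $\varepsilon\in(0,1)$, the tolerances are $\eta_l=\varepsilon\,\Xi^{\,l-4}$ for $l=0,1,2,3$. The grid is $\Theta=\eta_0\mathbb Z\cap[-N,N]$. The test used below is the linear program \eqref{eq:test}.

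\begin{algorithm}[Solving for the means and weights]\label{alg}\leavevmode
\begin{enumerate}
\item For every $K\subseteq P$ of size $2t+1$ and every $\bth\in\Theta^K$ that passes the test, do the following. For each $i\in P\setminus K$ separately, look for $\theta_i\in\Theta$ such that $(\bth,\theta_i)$ passes the test on $K\cup\{i\}$. If this fails for at most $t$ indices $i$, set those entries to zero and keep the resulting vector in $\Theta^P$.
\item Call two kept vectors equivalent if they are within $2\eta_2$ of each other in more than $m/2$ coordinates. Choose one vector $\bth_j$ from each class.
\item For each $j$, use linear programming to find $\hat f_j\in\cP_k(P)$ with $\|\hat f_j\|_1\le\Omega$ and
\begin{equation}\label{eq:interp}
\big|\partial^T(\hat f_j-\delta_{jj'})(\bth_{j'})\big|\le\eta_3\qquad\text{for all $j'$ and all $T\subseteq P$ with $|T|\le3t$.}
\end{equation}
\item Return $\hat w_j=\hE[\hat f_j]$ and $\hat a_{ij}=\hE[X_i\hat f_j]/\hat w_j$ for all $j$ and all $i\in[n]$.
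\end{enumerate}
\end{algorithm}

\subsection{Selectors}
Within a block of coordinates, let $\ball_u(\ba)$ be the set of real vectors that differ from $\ba$ in at most $u$ places. A multilinear $f$ satisfies $f=\sum_T\partial^Tf(\ba)\,(x-\ba)^T$. Hence it vanishes on $\ball_u(\ba)$ if and only if $\partial^Tf(\ba)=0$ for all $|T|\le u$.

\begin{lemma}\label{lem:use}
Let $F$ be one of $L,R,P$, and let $f\in\cP_k(F)$ equal a constant $\beta$ on $\ball_t(\ba_j)$. Let $S\subseteq[n]$ satisfy $|\bad_j\cup(\Gamma_{G_j}(S)\cap I)|\le t$. Then $\E_j[fY]=\beta\,\E_j[Y]$ for every square-integrable function $Y$ of the coordinates in $(I\setminus F)\cup S$.
\end{lemma}

\begin{proof}
If $i\in F$ lies outside $\bad_j\cup\Gamma_{G_j}(S)$, then $X_i$ is independent of the vector of all other coordinates in $I\cup S$, and $fY$ is affine in $X_i$. Replacing $X_i$ by $a_{ij}$ therefore preserves the expectation. After all these replacements, the argument of $f$ lies in $\ball_t(\ba_j)$.
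\end{proof}

A \emph{selector} for component $j$ on $F$ is a polynomial $f_j^F\in\cP_k(F)$ with $\|f_j^F\|_1\le\Omega$ that equals $\delta_{jj'}$ on $\ball_{5t}(\ba_{j'})$ for every $j'$. When Lemma~\ref{lem:use} applies to all components, it gives
\begin{equation}\label{eq:select}
\E[f^F_jY]=w_j\,\E_j[Y].
\end{equation}

\begin{proposition}\label{prop:selectors}
Under Assumption~\ref{ass}, with probability at least $1-N^{-2}$, selectors exist for every component on each of $L,R,P$.
\end{proposition}

\subsection{Testing a Partial Mean Vector}\label{sec:test}
For $K\subseteq P$, a vector $\bth\in\Theta^K$ \emph{passes the test} if there is $f\in\cP_k(R)$ with
\begin{equation}\label{eq:test}
\begin{gathered}
\|f\|_1\le N\Omega,\qquad|\hE f-1|\le\tfrac14,\\
\big|\hE[X^T(X_i-\theta_i)f]\big|\le\eta_1\qquad\text{for all $i\in K$ and all $T\subseteq L$ with $|T|\le k$.}
\end{gathered}
\end{equation}
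This test inverts no moment matrix. That matters because dependence can create arbitrarily small nonzero singular values.

\begin{proposition}\label{prop:test}
On the events \textup{(E1)--(E4)} of Appendix~\ref{app:events}, the following hold.
\begin{enumerate}
\item[(a)] If $K\cap\bad_j=\emptyset$ and $|\theta_i-a_{ij}|\le\eta_0$ for all $i\in K$, then $\bth$ passes the test.
\item[(b)] If $\bth$ passes the test, then for some $j$ we have $|\theta_i-a_{ij}|\le\eta_2$ for all $i\in K\setminus\bad_j$.
\end{enumerate}
\end{proposition}

\subsection{Recovery Theory}

\begin{theorem}\label{thm:alg}
There are absolute constants $C_0,C$ with the following property. Suppose that Assumption~\ref{ass} holds and $q\ge C_0\log N$, and let $\tau=\log N/\log(q/\log N)$. Given $s$, $N$, $\varepsilon\in(0,1)$ and $p=\lceil N^{C\tau}/\varepsilon^2\rceil$ samples, Algorithm~\ref{alg} runs in time $p^{O(\tau)}$. With probability at least $1-1/N$ over $\bA$, the samples and the blocks, it returns exactly $r$ components, and after relabeling
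\[
\max_j|\hat w_j-w_j|\le\varepsilon,\qquad\max_{i,j}|\hat a_{ij}-a_{ij}|\le\varepsilon .
\]
\end{theorem}

If $N=n^\alpha$ and $s\le n^{1-\delta}$, then $\tau=O(\alpha/\delta)$ for large $n$. The time and the sample size are then polynomial in $n$ and $1/\varepsilon$. For denser graphs the growth of $\tau$ cannot be avoided, even with unlimited computation.

\begin{corollary}\label{cor:opt}
Fix $\alpha\ge3$, let $s\ge2$, and let $n$ be large. Let $p^*$ be the least sample size at which some estimator recovers all means, up to relabeling, to entrywise accuracy $n^{-\alpha}$ with probability at least $2/3$ in every model satisfying Assumption~\ref{ass} with $N=n^\alpha$. There is $C_\alpha$ such that
\[
p^*=n^{\Theta_\alpha(\log n/\log(q/\log n))}\ \text{ if }q\ge C_\alpha\log n,\qquad\qquad p^*=\infty\ \text{ if }q\le\tfrac15\log_2n .
\]
\end{corollary}

The proofs for this section are in Appendix~\ref{app:alg}.

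\section{Algorithm for General Means}

The polynomials $\hat f_j$ act as signed class labels. Once they have been computed, each further statistic costs one weighted average of the data:
\[
\hat y_j(g)=\hE[g\hat f_j]\,/\,\hat w_j .
\]

\begin{theorem}\label{thm:gm}
In the setting of Theorem~\ref{thm:alg}, fix at most $N$ functions $g$ before the blocks and samples are drawn. Suppose that each depends on at most $\sqrt q$ coordinates and satisfies $\E_jg^4\le N^4$ for all $j$. With probability at least $1-1/N$, the conclusion of Theorem~\ref{thm:alg} holds and, with the same labeling, $|\hat y_j(g)-\E_jg|\le\varepsilon$ for all these $g$ and all $j$.
\end{theorem}

Indicator functions give values of the joint distribution function of any small set of coordinates in each component. After a polynomial increase of $N$, the functions $x_ix_l$ give every component covariance matrix. In particular, for $s\le n^{1-\delta}$ and under Assumption~\ref{ass} with $N=n^{O(1)}$, the parameters of a mixture of Gaussians with sparse covariances are learnable in polynomial time. Only the means need to be perturbed.

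\section{Discussion}
The method of moments does not need any independence shared by all components. It is enough that each component has a sparse dependency graph of its own, and that the means are generic or randomly perturbed. The cost is governed by $q=n/s$.

Three questions remain. Our bounds on the number of identifiable components differ by $1$ in the exponent for even $d$ and by $3/2$ for odd $d$. Under the stronger notion of Remark~\ref{rem:strong}, we do not know whether the leading exponent is still $d/2$. Finally, Algorithm~\ref{alg} has large constants in its exponents, and we have not tested it numerically. A practical tensor-free method for \eqref{eq:model}, comparable to that of \cite{ZK}, would be valuable.

\appendix

\section{Proofs for Identifiability}\label{app:id}

The proofs of Theorems~\ref{thm:id} and~\ref{thm:gmid} use only the rule \eqref{eq:rule}. We prove the first for all functionals $\E_j,\E'_j$ on $\cP_d$ that send $1$ to $1$ and obey $(\ba_j,G_j,\emptyset)$ and $(\bb_j,G'_j,\emptyset)$. We prove the second in the form of Lemma~\ref{lem:linear}.

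There are finitely many choices of graphs and sets $D$. By the Tarski--Seidenberg theorem, the matrices $\bA$ for which either statement fails form a semialgebraic set. We show that this set contains no matrix whose entries are algebraically independent over $\Q$. Such matrices are dense, so the set has empty interior and lies in the zero set of a nonzero polynomial.

In the next two subsections, \emph{the entries of $\bA$ are therefore algebraically independent}. Since $r\ge1$, we may also assume that $q$ is large, by decreasing the constant in the bound on $r$.

\subsection{Proof of Theorem~\ref{thm:gmid}}

\begin{lemma}\label{lem:linear}
For $k\ge1$ and $\kappa\ge1$ there is $c>0$ such that the following holds when $r\le c\,q^{k/2}$. Let $\Lambda_j$ and $\Lambda'_j$ obey $(\ba_j,G_j,D_j)$ and $(\ba_j,G'_j,D'_j)$, with $|D_j|,|D'_j|\le\kappa n/\sqrt q$. If $\sum_j\Lambda_j=\sum_j\Lambda'_j$ on $\cP_k$, then $\Lambda_j(1)=\Lambda'_j(1)$ for every $j$.
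\end{lemma}

\begin{proof}
Fix $j$, and let $L$ be a random set of size $m=\lfloor\sqrt q/(100\kappa)\rfloor$. By Lemma~\ref{lem:random}, the probability that $L$ contains an edge of $G_j$ or $G'_j$, or meets $D_j\cup D'_j$, is at most $2(2\cdot0.24^2+0.01)<1/2$. The expected total number of corners of all $2r$ functionals is at most $5r$. So there is a set $L$ on which $\Lambda_j$ and $\Lambda'_j$ have $\ba_j$ as their only corner, and the total number of corners is at most $10r$.

For small $c$ we have $10r<\binom mk$. Hence some nonzero $h\in\cP_k(L)$ vanishes at all corners with index $j'\ne j$. We can choose its coefficients in the field generated by the columns $\ba_{j'}$ with $j'\ne j$. Algebraic independence gives $h(\ba_j)\ne0$. By Proposition~\ref{prop:split}, applying the hypothesis to $h$ yields $\Lambda_j(1)h(\ba_j)=\Lambda'_j(1)h(\ba_j)$.
\end{proof}

For Theorem~\ref{thm:gmid}, take two mixtures with the same $(\bw,\bA)$ and the same given expectations. Apply the lemma to $\Lambda_j(f)=w_j\E_j[g\cdot f|_{x_S=0}]$ and to its counterpart for the second mixture. Example~\ref{ex:obey} and the bound $|\Gamma_G(S)|\le(s+1)\sqrt q\le2n/\sqrt q$ verify the hypotheses. \qed

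\subsection{Proof of Theorem~\ref{thm:id}}

\begin{proof}[Proof of Lemma~\ref{lem:petridis}]
Choose a nonzero $Y\subseteq H$ that minimizes $\mu_0=\dim VY/\dim Y$. Then $\mu_0\le\mu$. We show by induction on $\dim C$ that $\dim VYC\le\mu_0\dim YC$ for every subspace $C$. The lemma follows by taking $C=V^{l-1}$.

The case $C=0$ is trivial. Write $C=C'\oplus\R c$ and put $Y'=\{y\in Y:yc\in YC'\}$. Multiplication by $c$ maps $Y$ onto $YC/YC'$ with kernel $Y'$. It maps $VY$ onto $VYC/VYC'$ with a kernel that contains $VY'$. Minimality gives $\dim VY'\ge\mu_0\dim Y'$. Therefore
\[
\dim VYC\le\dim VYC'+\dim VY-\dim VY'\le\mu_0(\dim YC'+\dim Y-\dim Y')=\mu_0\dim YC.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:id}]
Let the competing mixture have weights $w'_j$ and means $\bb_j$. Put $k=d-2$, $\epsilon=1/(20d)$ and $m=\lfloor\eta\sqrt q\rfloor$. Below, $\eta>0$ is small and $\kappa$ is large, both depending only on $d$. We may assume $m>2\kappa$.

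Call two vectors \emph{close} if they differ in at most $\kappa n/m$ coordinates. Distinct columns of $\bA$ differ everywhere, so each competing mean is close to at most one true mean. A component of either mixture is \emph{matched} if its mean is close to a mean of the other mixture. Let $U$ and $U'$ be the sets of unmatched true and competing components, and put $u=|U|$. At least $r-u$ competing components are matched, so $|U'|\le u$. In Steps 1--4 we suppose $u\ge1$ and reach a contradiction.

\medskip\noindent\emph{Step 1: choice of coordinates.}
If $\bb_{j'}$ is close to $\ba_j$, we regard $\E'_{j'}$ as obeying $(\ba_j,G'_{j'},\{i:a_{ij}\ne b_{ij'}\})$. For all other components we use their own means and $D=\emptyset$. Every entry of a corner of a matched component is then $0$, $1$, or an entry of a column $\ba_j$ with $j\notin U$.

Choose disjoint sets $L,P,O$ of sizes $m,m,60dm$ uniformly at random, and take corners on $I=L\cup P\cup O$. Each of the following fails with probability at most $1/4$.
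\begin{enumerate}
\item[(i)] The matched components have $O_d(r)$ corners in total.
\item[(ii)] The unmatched components whose graph has an edge inside $I$ have at most $\epsilon u/2$ corners in total.
\item[(iii)] At most $\epsilon u/2$ of the means $\bb_{j'}$ with $j'\in U'$ agree on $P$ with a column of $\bA$.
\end{enumerate}
Statements (i) and (ii) follow from Lemma~\ref{lem:random}(b) and Markov's inequality when $\eta$ is small. For (iii), fix $j'\in U'$ and let $\pi_j$ be the fraction of coordinates on which $\bb_{j'}$ agrees with $\ba_j$. Then $\sum_j\pi_j\le1$ and $\pi_j\le1-\kappa/m$. The probability of agreement on $P$ with some column is at most $\sum_j\pi_j^m\le(1-\kappa/m)^{m-1}\le e^{-\kappa/2}$. Markov's inequality gives (iii) when $\kappa$ is large. Fix sets for which (i)--(iii) hold.

Let $U_0\subseteq U$ consist of the components with no edge inside $I$, and let $\cA$ be the family of their means restricted to $I$. Let $\cB$ be the family of all corners of the other unmatched components of both mixtures. Let $\cB_0\subseteq\cB$ consist of the members that agree on $P$ with a member of $\cA$. These are indexed families, so repeated points count separately. By (ii) and (iii),
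\begin{equation}\label{eq:sizes}
|\cA|\ge(1-\epsilon)u,\qquad|\cB|\le(1+\epsilon)u,\qquad|\cB_0|\le\epsilon u .
\end{equation}

\medskip\noindent\emph{Step 2: removing the matched components.}
Let $J\subseteq\cP_k(L)$ be the space of polynomials that vanish at all corners of matched components. By (i), $\dim J\ge\binom mk-O_d(r)\ge r$ when $c_d$ is small. The space $J$ has a basis with coefficients in $\Q(a_{ij}:i\in L,\ j\notin U)$. For $u$ members $h_l$ of this basis, $\det(h_l(\ba_j))_{l\le u,\,j\in U}$ is a nonzero polynomial over that field in the columns $\ba_j$ with $j\in U$. Its value is therefore nonzero. Hence evaluation maps $J$ onto $\R^{\cA}$.

Let $V=\cP_1(P)$. For $f\in VJ$ and $i\in O$, the polynomial $x_if$ lies in $\cP_d(I)$ and vanishes at all corners of matched components. Equality of the moments and Proposition~\ref{prop:split} give constants $c_{\bm z}$ such that
\begin{equation}\label{eq:relation}
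\sum_{j\in U_0}w_j\,a_{ij}\,f(\ba_j)=\sum_{\bm z\in\cB}c_{\bm z}\,z_i\,f(\bm z)\qquad(f\in VJ,\ i\in O).
\end{equation}

\medskip\noindent\emph{Step 3: a count of transcendence degrees.}
Let $W=\{f|_{\cA}:f\in VJ,\ f|_{\cB}=0\}$. We claim that
\begin{equation}\label{eq:W}
\dim W\le\epsilon u .
\end{equation}
Let $\mathbb F_0$ be the field generated by the rows of $\bA$ indexed by $L\cup P$. Obtain $\mathbb F$ from $\mathbb F_0$ by adjoining the $w_j$ with $j\in U_0$ and the $b_{ij'}$ with $i\in L\cup P$ and $j'\in U'$. Its transcendence degree over $\mathbb F_0$ is at most $(2m+1)u$. The space $W$ has a basis over $\mathbb F$.

By \eqref{eq:relation}, and because $w_j\ne0$, each row $(a_{ij})_{j\in U_0}$ with $i\in O$ satisfies $\dim W$ independent linear equations over $\mathbb F$. Yet the $|O||U_0|$ entries of these rows are algebraically independent over $\mathbb F_0$. Thus
\[
|O|\,|U_0|\le(2m+1)u+|O|\,(|U_0|-\dim W).
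\]
Since $|O|=3m/\epsilon$, this proves \eqref{eq:W}.

\medskip\noindent\emph{Step 4: slow growth is impossible.}
Let $Z$ be the disjoint union of $\cA$ and $\cB$. From now on we identify polynomials with their values in the algebra $\R^Z$. There $\dim VJ\le|\cB|+\dim W\le(1+2\epsilon)u$.

By Step 2, some subspace $H_1\subseteq J$ restricts isomorphically onto $\R^{\cA}$. Its elements that vanish on $\cB\setminus\cB_0$ form a subspace of dimension at most $|\cB_0|+\dim W\le2\epsilon u$. Let $H$ be a complement of this subspace in $H_1$. Then $\dim H\ge(1-3\epsilon)u$ by \eqref{eq:sizes}, and $H$ restricts injectively both to $\cA$ and to $\cB\setminus\cB_0$. Moreover
\[
\dim VH\le\frac{1+2\epsilon}{1-3\epsilon}\dim H\le(1+6\epsilon)\dim H .
\]
Lemma~\ref{lem:petridis} gives a nonzero $Y\subseteq H$ with
\begin{equation}\label{eq:slow}
\dim V^{k+1}Y\le(1+6\epsilon)^{d-1}\dim Y\le e^{0.3}\dim Y<2\dim Y .
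\end{equation}

Since $|U_0|\le\binom mk$, the determinant argument of Step 2 also gives $h_j\in\cP_k(P)$ with $h_j(\ba_{j'})=\delta_{jj'}$ for $j,j'\in U_0$. Consider the polynomials $1-\sum_jh_j$ and $(x_i-a_{ij})h_j$, for $i\in P$ and $j\in U_0$. Their common zeros in $\R^P$ are exactly the projections of the members of $\cA$. A general linear combination $\varphi$ of them therefore vanishes on $\cA$ and has no zero on $\cB\setminus\cB_0$. It has degree at most $k+1$, so $\varphi\in V^{k+1}$. It need not be multilinear, since no moments are used in this step.

Injectivity of the restriction to $\cB\setminus\cB_0$ gives $\dim\varphi Y=\dim Y$. Injectivity of the restriction to $\cA$ gives $Y\cap\varphi Y=0$. As $1\in V$, the space $V^{k+1}Y$ contains $Y\oplus\varphi Y$. This contradicts \eqref{eq:slow}.

\medskip\noindent\emph{Step 5: exact equality.}
We have shown that $u=0$. So the competing mixture has exactly $r$ components, and after relabeling $\bb_j$ is close to $\ba_j$. Both $\E_j$ and $\E'_j$ now obey rules with mean $\ba_j$ and exceptional sets of size $O_d(n/\sqrt q)$. Lemma~\ref{lem:linear}, applied to $w_j\E_j$ and $w'_j\E'_j$, gives $w_j=w'_j$.

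For each $i$, apply the lemma also to $f\mapsto w_j\E_j[x_i\cdot f|_{x_i=0}]$ and to its primed counterpart. These functionals obey the same rules once $i$ and its at most $s$ neighbors are added to the exceptional sets. We obtain $w_ja_{ij}=w'_jb_{ij}$, and so $\ba_j=\bb_j$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
We use the following inequality here and in Appendix~\ref{app:sel}:
\begin{equation}\label{eq:rec}
\sum_{v=0}^{l-1}\binom lv2^vv!=2^l\,l!\sum_{v=1}^l\frac{2^{-v}}{v!}\le2^l\,l!\,.
\end{equation}

\emph{The graphs.} We need to assign every set $S$ with $2\le|S|\le d$ to an index $j(S)$ such that $S$ induces no isolated vertex in $G_{j(S)}$. For $d=1$ there is nothing to assign. Otherwise split $[n]$ into $Q$ groups of size at most $\lfloor(s+1)/3\rfloor$. A sequence of distinct groups defines a graph, in which two coordinates are adjacent if they lie in the same group of the sequence or in consecutive ones. This graph has degree at most $s$. Let $U(S)$ be the set of groups that $S$ meets.

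If $r\ge\binom Q{\le d}$, use one graph for each nonempty set of at most $d$ groups, listed in any order, and assign $S$ to the graph of $U(S)$. Let any remaining graphs be empty.

If $r\ge dQ^{\lceil d/2\rceil}\log Q$, use $r$ independent random orderings of all the groups. Sets with $|U(S)|=1$ may be assigned anywhere. A set $U$ of between $2$ and $d$ groups splits into ordered pairs and at most one ordered triple, which together prescribe $v=\lceil|U|/2\rceil$ adjacencies. A random ordering has all of them with probability $(Q-v)!/Q!\ge Q^{-\lceil d/2\rceil}$. There are at most $Q^d$ sets $U$, and $Q^d(1-Q^{-\lceil d/2\rceil})^r<1$. So some choice of orderings serves every $U$.

\emph{The distributions.} Let $\cD_j$ have the following density with respect to the uniform measure on $\{-1,1\}^n$:
\begin{equation}\label{eq:density}
\prod_i(1+a_{ij}x_i)+\frac1{w_j}\sum_{S:\,j(S)=j}c_S\,x^S\prod_{i\notin S}(1+a_{ij}x_i).
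\end{equation}
It has total mass one and mean $\ba_j$, because $|S|\ge2$. The moments of the mixture are
\[
\E[X^T]=\sum_jw_j\ba_j^T+\sum_{S\subseteq T,\ 2\le|S|\le d}c_S\,\ba_{j(S)}^{T\setminus S}.
\]
Choose the $c_T$ in order of increasing $|T|$ so that these moments vanish for $2\le|T|\le d$. By induction and \eqref{eq:rec}, $|c_T|\le|T|!\,(2\sigma)^{|T|}$. The same bound holds for $|\E[X^T]|$ when $|T|>d$. Summing over $T$ gives $\sum_{l>d}(2n\sigma)^l\le2(2n\sigma)^{d+1}$. The densities are positive because
\[
\sum_S|c_S|\,(1-\sigma)^{-|S|}\le\sum_{l\ge2}(4n\sigma)^l\le\tfrac12\min_jw_j .
\]

To check the dependency graph, fix $i$ and integrate \eqref{eq:density} over the neighbors of $i$ in $G_j$. Every term with $i\in S$ disappears, since $S$ contains a neighbor of $i$. What remains is $1+a_{ij}x_i$ times a function of the non-neighbors. So $X_i$ is independent of them.

Finally we verify Remark~\ref{rem:strong} for the first family of graphs. Let $S_1,S_2$ be disjoint with no edge of $G_j$ between them. The marginal on $S_1\cup S_2$ retains only the terms with $S\subseteq S_1\cup S_2$. If there is no such term, it is a product. Any such $S$ is connected, so it lies in $S_1$, say. It meets every group used by $G_j$, and each of these groups is a clique, so $S_2$ avoids them. In \eqref{eq:density}, the coordinates outside those groups are independent of each other and of the rest. \qed

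\section{Proofs for the Algorithm}\label{app:alg}

We use the parameters \eqref{eq:par}. Since $C_0\le\rho\le N$ and $\rho^\tau=N$, we have for large $C_0$
\[
\tau\ge1,\qquad N^{80}\le\rho^t\le N^{81},\qquad q\ge t\rho,\qquad k\le m\le2t\rho^{1/4},\qquad3m\le q/2 .
\]
We write $a\lesssim b$ if $a\le N^{O(\tau)}b$, with an implied constant that may depend on $C_1$ but not on $C_2$. We choose $C_2$ larger than all these implied constants. Let $\cG$ consist of $1$, the coordinate functions, and the functions of Theorem~\ref{thm:gm}.

\subsection{Proof of Proposition~\ref{prop:selectors}}\label{app:sel}
Fix a block $F$ and an index $j$, and condition on all columns of $\bA$ except $\ba_j$. For large $C_0$,
\[
r\binom m{\le10t}\le\rho^{\,t}\rho^{\,10t/4}<\big(\rho^{1/4}/30\big)^{30t}\le\binom m{30t}.
\]
So there is a nonzero $h\in\cP_{30t}(F)$, not depending on $\ba_j$, that vanishes on $\ball_{10t}(\ba_{j'})$ for all $j'\ne j$.

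For $i\notin T$ we have $\partial^Th(\ba_j)=\beta+a_{ij}\,\partial^{T\cup i}h(\ba_j)$, where neither $\beta$ nor $\partial^{T\cup i}h(\ba_j)$ involves $a_{ij}$. The density bound gives, for $\lambda>0$,
\[
\pr\big(\lambda\,|\partial^Th(\ba_j)|<|\partial^{T\cup i}h(\ba_j)|\big)\le2N/\lambda .
\]
There are at most $3rm\binom m{\le30t}=N^{O(1)}$ relevant choices of $(F,j,T,i)$. So for some $\lambda=N^{O(1)}$, none of these events occurs, with probability at least $1-N^{-2}$. In that case $|\partial^Th(\ba_j)|\le\lambda^{|T|}|h(\ba_j)|$ for all $T$. Since $h\ne0$, it follows that $h(\ba_j)\ne0$.

Rescale $h$ so that $h(\ba_j)=1$. In the variables $y=x-\ba_j$, write $h=\sum_Th_Ty^T$, where $h_\emptyset=1$ and $|h_T|\le\lambda^{|T|}$. Define
\[
c_\emptyset=1,\qquad c_T=-\sum_{S\subsetneq T}c_S\,h_{T\setminus S}\quad(1\le|T|\le5t),\qquad f=\sum_{|S|\le5t}c_S\,y^S\cdot h|_{y_S=0}.
\]
This $f$ is multilinear of degree at most $35t$. For $|T|\le5t$, its coefficient of $y^T$ is $\sum_{S\subseteq T}c_Sh_{T\setminus S}$, which is $1$ for $T=\emptyset$ and $0$ otherwise. Thus $f=1$ on $\ball_{5t}(\ba_j)$. Resetting at most $5t$ coordinates of a point of $\ball_{5t}(\ba_{j'})$ gives a point of $\ball_{10t}(\ba_{j'})$. Thus $f=0$ on $\ball_{5t}(\ba_{j'})$ for $j'\ne j$.

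By \eqref{eq:rec}, $|c_T|\le|T|!\,(2\lambda)^{|T|}$. Since $k\le m\le N$ and $|a_{ij}|\le N$, expanding $f$ in the variables $x$ gives $\|f\|_1\le N^{O(\tau)}$. This is at most $\Omega$ for large $C_1$. \qed

\subsection{The Good Events}\label{app:events}
Consider the following events.
\begin{enumerate}
\item[(E1)] For every $j$, and for the coordinate set $S$ of every $g\in\cG$, we have $|\bad_j\cup(\Gamma_{G_j}(S)\cap I)|\le t$.
\item[(E2)] Selectors exist for every component on each of $L,R,P$.
\item[(E3)] $|a_{ij}-a_{ij'}|\ge N^{-6}$ for all $i$ and all $j\ne j'$.
\item[(E4)] $|\hE[gX^T]-\E[gX^T]|\le\eta_0$ for all $g\in\cG$ and all $T\subseteq I$ with $|T|\le2k+1$.
\end{enumerate}
For (E1), condition on the mixture. Lemma~\ref{lem:random}(a) gives
\[
\pr(|\bad_j|\ge t/2)\le\sum_{u\ge t/2}\big(51\rho^{-1/4}\big)^u\le2\rho^{-t/16}\le2N^{-5}.
\]
Since $|\Gamma_{G_j}(S)|\le2n/\sqrt q$, we also have, with $v=\lceil t/2\rceil$,
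\[
\pr\big(|\Gamma_{G_j}(S)\cap I|\ge v\big)\le\binom{3m}v\Big(\frac2{\sqrt q}\Big)^v\le\big(24e\,\rho^{-1/4}\big)^v\le N^{-5}.
\]
There are at most $3N^2$ pairs $(j,S)$, so (E1) fails with probability at most $N^{-2}$. The same bound holds for (E2) by Proposition~\ref{prop:selectors}, and for (E3) by the density bound and a union bound.

In (E4) there are $N^{O(\tau)}$ averages. By H\"older's inequality and Assumption~\ref{ass}(ii), each $gX^T$ has second moment at most $N^{O(\tau)}$. By Chebyshev's inequality, (E4) fails with probability at most $N^{-2}$ when the constant $C$ in the sample size is large. Thus all four events hold with probability at least $1-1/N$. We assume them in the next two subsections. Note that $4\eta_2<N^{-6}$.

\subsection{Proof of Proposition~\ref{prop:test}}
(a) Take $f=f_j^R/w_j$, so that $\|f\|_1\le N\Omega$. By \eqref{eq:select}, $\E f=1$. Since $i\notin\bad_j$, it also gives
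\[
\E[X^T(X_i-\theta_i)f]=\E_j[X^T(X_i-\theta_i)]=(a_{ij}-\theta_i)\,\E_j[X^T].
\]
This is $\lesssim\eta_0$ in absolute value. By (E4), passing to sample averages changes each quantity by $\lesssim\eta_0$. So \eqref{eq:test} holds.

(b) Let $f$ be feasible and put $\beta_j=w_j\E_jf$. Then $\sum_j\beta_j=\E f\ge1/2$, so $\beta_j\ge1/(2N)$ for some $j$. For $i\in K\setminus\bad_j$, equation \eqref{eq:select} gives
\[
\E\big[f_j^L\,(X_i-\theta_i)f\big]=w_j\,\E_j[(X_i-\theta_i)f]=(a_{ij}-\theta_i)\beta_j .
\]
Expand $f_j^L$ in monomials. By \eqref{eq:test} and (E4), the left side is $\lesssim\eta_1$ in absolute value. Hence $|a_{ij}-\theta_i|\le\eta_2$. \qed

\subsection{Proof of Theorems~\ref{thm:alg} and~\ref{thm:gm}}
\emph{Step 1 of the algorithm.} Let $\bth$ pass the test on a set $K$ of size $2t+1$. The index $j$ in Proposition~\ref{prop:test}(b) is unique. Indeed, for two such indices there would be some $i\in K\setminus(\bad_j\cup\bad_{j'})$ with $|a_{ij}-a_{ij'}|\le2\eta_2$, contrary to (E3). Any passing extension to $K\cup\{i\}$ has the same index $j$. So a kept vector is within $\eta_2$ of $\ba_j$ on all but at most $2t$ coordinates of $P$. The exceptions lie in $\bad_j$ or are entries that were set to zero.

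Conversely, every $j$ gives a kept vector. Take $K\subseteq P\setminus\bad_j$ and round $\ba_j$ to the grid. By Proposition~\ref{prop:test}(a), this vector passes the test and has a passing extension for every $i\notin\bad_j$.

\emph{Step 2.} Two kept vectors with the same index are within $2\eta_2$ in at least $m-4t>m/2$ coordinates. By (E3), two with different indices are within $2\eta_2$ in at most $4t<m/2$ coordinates. So there are exactly $r$ classes, and we label them by their indices. Let $\bth_j^*$ equal $\ba_j$ where $\bth_j$ is within $\eta_2$ of $\ba_j$, and equal $\bth_j$ elsewhere. Then $\bth_j^*\in\ball_{2t}(\ba_j)\cap[-N,N]^P$ and $\|\bth^*_j-\bth_j\|_\infty\le\eta_2$.

\emph{Step 3.} If $f\in\cP_k(P)$ and $\|f\|_1\le\Omega$, then for all $T$
\begin{equation}\label{eq:lip}
|\partial^Tf(\bth_j)-\partial^Tf(\bth_j^*)|\lesssim\eta_2 .
\end{equation}
The selector $f_j^P$ equals $\delta_{jj'}$ on $\ball_{3t}(\bth^*_{j'})\subseteq\ball_{5t}(\ba_{j'})$. By \eqref{eq:lip} it satisfies \eqref{eq:interp}, so the linear program is feasible.

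\emph{Step 4.} Let $\hat f_j$ be any solution. Expand it at $\bth^*_{j'}$ as $\hat f_j=\delta_{jj'}+e+h$, where $e$ collects the terms of $\hat f_j-\delta_{jj'}$ of degree at most $3t$. By \eqref{eq:interp} and \eqref{eq:lip}, $\|e\|_1\lesssim\eta_3$. The remainder $h$ vanishes on $\ball_{3t}(\bth^*_{j'})\supseteq\ball_t(\ba_{j'})$. Lemma~\ref{lem:use} and (E1) give $\E_{j'}[gh]=0$ for every $g\in\cG$. Summing over $j'$ with weights $w_{j'}$ and using (E4), we obtain
\[
\big|\hE[g\hat f_j]-w_j\E_jg\big|\lesssim\eta_3\qquad(g\in\cG).
\]
The case $g=1$ bounds $|\hat w_j-w_j|$. Since $w_j\ge1/N$ and $|\E_jg|\le N$, division gives $|\hat y_j(g)-\E_jg|\lesssim\eta_3$. All these errors are at most $\varepsilon=\Xi\eta_3$. The coordinate functions give the means.

\emph{Running time.} Step 1 solves $(m|\Theta|)^{O(t)}=p^{O(\tau)}$ linear programs, each with $N^{O(1)}$ variables and constraints. The sample moments and constants can be rounded to rationals with $O(\log p)$ bits without affecting the estimates above. The other steps take time polynomial in $p$ and in the number of kept vectors. \qed

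\subsection{Proof of Corollary~\ref{cor:opt}}
Put $\rho_0=q/\log n$ and $\tau_0=\log n/\log\rho_0$. If $q\ge C_\alpha\log n$, then $\tau=O_\alpha(\tau_0)$, and Theorem~\ref{thm:alg} gives the upper bound.

For the lower bound, take $r=n$ and equal weights. Let the entries of $\bA$ be independent and uniform on $[-\sigma,\sigma]$, with $\sigma=n^{-2}$. Let $d=\max(1,\lfloor c\tau_0\rfloor)$ for a small absolute constant $c$. If $d>1$, then
\[
\log\binom Q{\le d}\le d\log\frac{5eq}d\le c\tau_0\log\frac{5e\rho_0\log\rho_0}c\le c\Big(2+\log\frac{5e}c\Big)\log n\le\log n .
\]
So Theorem~\ref{thm:lower} provides a mixture $\cD_{\bA}$ for each $\bA$. This model satisfies Assumption~\ref{ass}.

Obtain $\bB$ from $\bA$ by cyclically shifting each of the first $\lfloor n/2\rfloor$ rows by one place. Then $\bB$ has the same law and the same row sums as $\bA$. The densities of $\cD_{\bA}$ and $\cD_{\bB}$ have the same coefficients in all degrees up to $d$. So their total variation distance is at most $2(2/n)^{d+1}$.

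An output that is accurate for both matrices forces $\bb_1$ to be entrywise within $2n^{-\alpha}$ of some column of $\bA$. This has probability at most $n(2/n)^{\lfloor n/2\rfloor}=o(1)$. An estimator that succeeds with probability $2/3$ from $p$ samples must therefore satisfy
\[
\tfrac43\le1+2p\,(2/n)^{d+1}+o(1).
\]
Hence $p\ge(n/2)^{d+1}/7=n^{\Omega(\tau_0)}$.

If $q\le\frac15\log_2n$, then $2^Q\le n$, and Theorem~\ref{thm:lower} applies with $d=n$. In that case $\cD_{\bA}=\cD_{\bB}$, and no sample size suffices. \qed

\end{document}
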